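# Solving Game Trees by Imperfect Rollouts: The Exact Exponent at Fixed Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a rollout policy *p-reliable* on a deterministic win/loss game tree if, playing for the side that has a forced win, it wins with probability at least $p$ against every defence. When $p>1/2$, averaging rollouts reveals the minimax value. We determine what happens below this threshold. Fix an integer $k\ge1$ and a constant $p$ with $2^{-(k+1)}<p<2^{-k}$. On trees of depth at most $d$ with a $p$-reliable policy, computing the minimax value with error probability at most $1/3$ takes $d^k$ leaf evaluations in the worst case, up to factors polylogarithmic in $d$. The upper bound is attained by nested rollouts and does not depend on the branching factor. The lower bound holds for all randomized algorithms, already on binary trees with the uniform policy. Thus each halving of the reliability costs one factor of the depth.

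## Introduction

Game trees are evaluated in two main ways. Pruning algorithms such as α-β build a proof of the minimax value. Monte Carlo algorithms play games with a rollout policy and draw conclusions from the outcomes. The first approach is exact but exponential in the depth. The second is cheap, but a policy that overlooks a tactical line can mislead it (Ramanujan, Sabharwal, and Selman 2012).

Huang (2015) brought the two together by expressing α-β and MT-SSS\* as rollout algorithms. He observed that exact bounds reach the top of a large tree slowly, while averages are informative much sooner, and he proposed using both. However, every algorithm in his family still builds a proof. On a complete binary tree of depth $d$ with alternating moves, it therefore evaluates at least $2^{\lfloor d/2\rfloor}$ leaves, however good its policy is (Knuth and Moore 1975).

This leaves a basic question: *how many rollouts does it take to turn an imperfect policy into the true minimax value?* We measure a policy by the probability $p$ with which it converts a won position against best defence. With only one player, $O(1/p)$ rollouts suffice. With two players, a won rollout proves nothing, since the loser may have blundered too.

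We answer the question for deterministic win/loss games, with bounded error and fixed $p$. Specifically,

- If $p>2^{-(k+1)}$, rollouts nested $k$ times compute the minimax value with $d^k(\log d)^{O(1)}$ leaf evaluations, for any tree shape and any branching factor.
- If $p<2^{-k}$, every randomized algorithm needs $d^k/(\log d)^{O(1)}$ leaf evaluations. Hence the optimal exponent is $\lfloor\log_2(1/p)\rfloor$ whenever $1/p$ is not a power of two.
- As a by-product, we determine up to logarithmic factors the randomized query complexity of NAND trees of even depth and effective resistance at most $K$, for fixed $K>2$ that is not a power of two. The earlier lower bound for this class was polylogarithmic in $d$ (Jeffery and Kimmel 2015).

## Preliminaries

### Game tree model

A game tree is a finite rooted tree of depth at most $d$. Each internal node is labeled MAX or MIN, and the labels need not alternate. Each leaf $s$ has a reward $R(s)\in\{0,1\}$. The minimax value is denoted by $\mathcal V(s)$. The *dual* tree exchanges MAX with MIN and replaces $R$ by $1-R$.

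A *rollout policy* $\pi$ gives a distribution $\pi_s$ on the children of each internal node $s$. We write $\mathbb E_s f=\sum_c\pi_s(c)f(c)$. The cost of an algorithm is its number of leaf evaluations. Our algorithm only needs to read labels and sample from $\pi_s$ at nodes it has reached. Our lower bound also covers algorithms that know the tree shape and the policy and can evaluate any leaf directly.

### Reliable rollout policies

Let $u(s)$ be the probability that MAX wins from $s$ when MAX follows $\pi$ and MIN responds optimally:

$$u(s)=\begin{cases}R(s)&\text{if $s$ is a leaf,}\\ \mathbb E_s u&\text{if $s$ is MAX,}\\ \min_c u(c)&\text{if $s$ is MIN.}\end{cases}\tag{1}$$

Let $w$ be the same quantity for the dual tree. Then $u(s)>0$ implies $\mathcal V(s)=1$, and $w(s)>0$ implies $\mathcal V(s)=0$.

**Definition 1.** *The policy is **$p$-reliable** if $u(\mathit{root})\ge p$ or $w(\mathit{root})\ge p$. Let $Q(d,p)$ be the least worst-case cost of a randomized algorithm that outputs $\mathcal V(\mathit{root})$ with probability at least $2/3$ on every tree of depth at most $d$ with a $p$-reliable policy.*

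The condition concerns only the root. After a blunder, the game may enter an arbitrarily hard subtree. For example, a policy that spoils a won position with probability at most $B/d$ per move is $(1-B/d)^d$-reliable, and this is about $e^{-B}$.

The *conductance* $\bar u$ is defined by Eq. (1) with the minimum replaced by the harmonic mean $1/\mathbb E_s(1/\bar u)$. This mean is zero if a child of positive probability has conductance zero. Define $\bar w$ dually. Clearly $\bar u\ge u$ and $\bar w\ge w$.

### Soft values

For $0\le\zeta<1$, give each leaf the weight

$$a(s)=\frac{1+\zeta}{1-\zeta}\ \text{ if }R(s)=1,\qquad a(s)=\frac{1-\zeta}{1+\zeta}\ \text{ if }R(s)=0.$$

For a positive function $\varphi$ on the nodes, define the backup

$$(\mathcal B\varphi)(s)=\begin{cases}\mathbb E_s\varphi&\text{if $s$ is MAX,}\\ 1/\mathbb E_s(1/\varphi)&\text{if $s$ is MIN.}\end{cases}$$

The *soft value* $z$ equals $a$ at leaves and satisfies $z=\mathcal Bz$ elsewhere. The dual tree has soft value $1/z$. At each node, $z$ is a rational function of $\zeta$ that equals $1$ at $\zeta=0$.

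## The Cost of an Imperfect Policy

**Theorem 1.** *Fix an integer $k\ge0$ and $p>2^{-(k+1)}$. There is a randomized algorithm that makes $O(d^k(\log d)^{C_k})$ leaf evaluations on every tree of depth at most $d$, where $C_k$ depends only on $k$. With probability at least $2/3$, it outputs $1$ if $\bar u(\mathit{root})\ge p$ and outputs $0$ if $\bar w(\mathit{root})\ge p$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that for all integers $k\ge1$, $d\ge3$ and all $0<\rho<1$,*

$$Q\big(d,(1-\rho)2^{-k}\big)\ \ge\ \left(\frac{c\,\rho^2\,d}{k^8\ln^5 d}\right)^{k}.$$

*The bound holds on complete binary trees with alternating moves and the uniform policy.*

Since $\bar u\ge u$ and $\bar w\ge w$, the two theorems give our main result.

**Theorem 3.** *For every fixed integer $k\ge1$ and fixed $p$ with $2^{-(k+1)}<p<2^{-k}$,*

$$\frac{d^k}{(\log d)^{O(1)}}\ \le\ Q(d,p)\ \le\ d^k(\log d)^{O(1)}.$$

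For general rewards there is a guarantee that needs no reliability assumption. Let $v_p^-$ be the largest $t$ such that MAX, following $\pi$, obtains at least $t$ with probability at least $p$ against every defence. Let $v_p^+$ be the smallest $t$ such that MIN, following $\pi$, concedes at most $t$ in the same sense. The minimax value lies in $[v_p^-,v_p^+]$.

**Corollary 1.** *Fix $k\ge0$ and $p>2^{-(k+1)}$. On any tree of depth at most $d$ with rewards in $\{1,\dots,m\}$, a point of $[v_p^-,v_p^+]$ can be found with probability at least $2/3$ using $d^k(\log dm)^{O(1)}$ leaf evaluations.*

*Proof.* Run binary search on $t$, applying Theorem 1 to the rewards $\mathbf 1[R\ge t]$ and reducing the error by majority votes. The answers for $t=1$ and $t=m+1$ are known. The search ends with answer $1$ at some $t$ and answer $0$ at $t+1$. These imply $t\le v_p^+$ and $t\ge v_p^-$, respectively. □

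Now consider the uniform policy on a complete binary alternating tree of even depth, that is, a NAND tree. Read MAX as parallel connection, MIN as series connection, and leaves of reward $1$ as unit resistors. The factors of two at successive levels cancel, so $1/\bar u$ is the effective resistance of this network. Likewise, $1/\bar w$ is the resistance of the dual network. Exactly one of these is finite, and we call it the *resistance* of the tree. Theorems 1 and 2 apply with $p=1/K$. In the lower bound, a shallower tree can be padded with constant subtrees.

**Corollary 2.** *Fix $K>2$ that is not a power of two. The bounded-error randomized query complexity of NAND trees of even depth $d$ and resistance at most $K$ is $d^{\lfloor\log_2K\rfloor}$, up to factors polylogarithmic in $d$.*

## Proof of Theorem 1

The proof rests on two facts. The first $n$ Taylor coefficients of the soft value identify the winner whenever $p>1/n$. Plain rollouts give two coefficients, and each level of nesting doubles the number available. Throughout this section $n=2^{k+1}$, constants may depend on $k$ and $p$, and $d$ is sufficiently large.

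### From Taylor coefficients to the winner

Write $z(s)=\sum_{j\ge0}f_j(s)\zeta^j$. Let $A_s$ be the $n\times n$ lower triangular matrix with entries $f_{i-j}(s)$ for $i\ge j$. Passing from power series to these matrices respects sums, products and inverses. Let $\mathbf 1$ be the all-ones vector.

**Lemma 1.** *For every node $s$ and every $x\in\mathbb R^n$,*

$$x^\top A_sx\ge\bar u(s)(\mathbf 1^\top x)^2\qquad\text{and}\qquad x^\top A_sx\ge\bar w(s)(\mathbf 1^\top A_sx)^2.$$

*Moreover, $|f_j(s)|\le2$ for all $j$.*

*Proof.* We prove the first inequality by induction. At a leaf of reward $1$, the series is $1+2\zeta+2\zeta^2+\cdots$, so the quadratic form equals $(\sum_i x_i)^2$. At a leaf of reward $0$, it equals $(\sum_i(-1)^ix_i)^2\ge0$. At a MAX node, both sides are averages over the children.

At a MIN node, $A_s^{-1}=\mathbb E_sA_c^{-1}$. Put $y=A_sx$ and $x_c=A_c^{-1}y$, so that $\mathbb E_sx_c=x$. Then

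$$x^\top A_sx=\mathbb E_s[x_c^\top A_cx_c]\ge\mathbb E_s[\bar u(c)(\mathbf 1^\top x_c)^2]\ge\bar u(s)(\mathbf 1^\top x)^2,$$

where the last step is Cauchy–Schwarz.

The dual tree has matrix $A_s^{-1}$. Applying the first inequality there to the vector $A_sx$ gives the second inequality.

The argument works for matrices of any size. Taking $x$ to be the sum or difference of two coordinate vectors gives $2\pm f_j(s)\ge0$ for $j\ge1$. □

Let $A=A_{\mathit{root}}$ and $H=(A+A^\top)/2$. By Lemma 1, $H$ is positive semidefinite. Since $pn>1$, we can fix $g\in(0,1)$ with $pn(1-g)^2>1$. Define

$$S=\mathbf 1^\top(H+gI)^{-1}\mathbf 1.\tag{2}$$

**Lemma 2.** *If $\bar u(\mathit{root})\ge p$, then $S\le1/p<n$. If $\bar w(\mathit{root})\ge p$, then $S>n$.*

*Proof.* Let $x=(H+gI)^{-1}\mathbf 1$. Then $S=\mathbf 1^\top x=x^\top(H+gI)x\ge x^\top Ax$. In the first case, Lemma 1 gives $S\ge pS^2$.

Reversing the order of the coordinates fixes $H$ and $\mathbf 1$, and hence fixes $x$. It also exchanges $A$ with $A^\top$. Therefore

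$$\mathbf 1^\top Ax=\mathbf 1^\top Hx=n-gS.$$

In the second case, Lemma 1 now gives $S\ge p(n-gS)^2$. If $S\le n$, the right side is at least $pn^2(1-g)^2>n$, a contradiction. □

### Squaring the error

Call a positive function $\varphi$ an *upper function* if $\varphi\ge a$ at leaves and $\varphi\ge\mathcal B\varphi$ elsewhere. Such a function satisfies $\varphi\ge z$. *Lower functions* are defined by the reverse inequalities. They are exactly the reciprocals of the upper functions of the dual tree.

For a positive function $h$, define $N_h$ by

$$N_h(s)=\begin{cases}a(s)&\text{if $s$ is a leaf,}\\ \mathbb E_sN_h&\text{if $s$ is MAX,}\\ \mathbb E_s[h^2N_h]/(\mathbb E_sh)^2&\text{if $s$ is MIN.}\end{cases}\tag{3}$$

This recursion is linear in $N_h$, so it can be evaluated along a random path. By Cauchy–Schwarz, every positive $\varphi$ satisfies

$$\mathbb E_s[h^2\varphi]/(\mathbb E_sh)^2\ \ge\ 1/\mathbb E_s(1/\varphi).\tag{4}$$

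Hence $N_h$ is an upper function.

**Lemma 3.** *Let $\psi$ be a lower function with $\psi\ge(1-\delta)z$, where $\delta\le1/4$. Then $N_{1/\psi}\le(1+2\delta^2)z$.*

*Proof.* Put $y=\psi/z\in[1-\delta,1]$ and $r=N_{1/\psi}/z$. The function

$$\Phi(t)=\frac{t(2-2\delta-t)}{1-2\delta}$$

is concave and decreasing on $[1-\delta,1]$. It satisfies $\Phi(1)=1$ and $\Phi(1-\delta)\le1+2\delta^2$. We show by induction that $r\le\Phi(y)$. This holds at leaves, where $r=1$.

At a MAX node, let $\mathbb E^*$ use the probabilities $\pi_s(c)z(c)/z(s)$. Then $y(s)\le\mathbb E^*y$, so

$$r(s)=\mathbb E^*r\le\Phi(\mathbb E^*y)\le\Phi(y(s)).$$

At a MIN node, let $\mathbb E^*$ use the probabilities $\pi_s(c)z(s)/z(c)$, and put $m=\mathbb E^*(1/y)$. Then $y(s)\le1/m\le1$. Since $\Phi(t)/t^2$ is an affine function of $1/t$,

$$r(s)=\frac{\mathbb E^*[r/y^2]}{m^2}\le\frac{\mathbb E^*[\Phi(y)/y^2]}{m^2}=\Phi(1/m)\le\Phi(y(s)).\qquad\square$$

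### The nested rollout

Set

$$L=\ln d,\qquad \varepsilon=L^{-3},\qquad \mu=L^{-2},\qquad \eta=\varepsilon^n,\qquad \tau=\eta/d,$$

and let $0<\zeta\le\varepsilon$. Then $z=1+O(\varepsilon)$ at every node.

An *upper sampler with error $\delta$* is a randomized procedure that can be called at any node $s$ and returns a number in $[1/2,2]$. Its mean must be within $\tau$ of $\varphi(s)$, for one fixed upper function $\varphi\le(1+\delta)z$. A *lower sampler* is an upper sampler for the dual tree, so it estimates $1/z$. All calls use fresh randomness.

Algorithm 1 builds an upper sampler from a lower sampler. The key step is the procedure `coin`, which accounts for the normalization in Eq. (3). Estimating that normalization accurately at every node would cost additional powers of $d$. Instead, `coin` chooses its precision at random and is only rarely precise. The constant $C$ is sufficiently large.

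**Algorithm 1:** One level of nesting.

```
Function upper(s)
    J ← 0
    while s is internal do
        if s is a MAX node then
            s ← a sample from π_s
        else
            J ← J + coin(s)
            repeat
                c ← a sample from π_s
                X ← lower(c);  X' ← lower(c)
                accept c with probability X·X'/4
            until c is accepted
            s ← c
    return min{2, a(s)·(1+μ)^J}

Function coin(s)
    θ ← uniform in (0,1);  if θ ≤ τ then return 1
    c, c' ← independent samples from π_s
    m ← ⌈C·L/(η²·μ·θ)⌉
    x1 ← average of m calls to lower(c)
    x2 ← average of m calls to lower(c')
    x3 ← average of m calls to lower, each at a fresh sample from π_s
    e ← |x1 − x2|/(√2·x3)
    if θ ≤ τ + (e + η·√(μθ))²/μ then return 1 else return 0
```

**Lemma 4.** *Suppose `lower` is a lower sampler with error $\delta\le\varepsilon$ and expected cost at most $T\ge1$ at every node. Then `upper` is an upper sampler with error $2\delta^2+O(\eta)$ and expected cost $O(dL^4\eta^{-2}T)$.*

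*Proof.* Let $h(s)$ be the mean of `lower`$(s)$. Then $h=1+O(\varepsilon)$, and $h$ is within $\tau$ of $1/\psi$ for a lower function $\psi\ge(1-\delta)z$. Replacing $1/\psi$ by $h$ changes each coefficient in Eq. (3) by a factor $1+O(\tau)$. Since paths have length at most $d$, Lemma 3 gives

$$N_h\le(1+2\delta^2+O(\eta))z.\tag{5}$$

At a MIN node, the algorithm moves to $c$ with probability proportional to $\pi_s(c)h(c)^2$. Put $\chi_s=\mathbb E_s[h^2]/(\mathbb E_sh)^2-1\ge0$. Then

$$N_h(s)=\mathbb E\Big[a(\text{leaf})\prod_t(1+\chi_t)\Big],\tag{6}$$

where $t$ runs over the MIN nodes of the path from $s$. Equations (5) and (6) imply $\mathbb E\prod_t(1+\chi_t)=1+O(\varepsilon)$. In particular, $\mathbb E\sum_t\chi_t=O(\varepsilon)$ from every starting node.

*The coin.* Let $q_s$ be the probability that `coin`$(s)$ returns $1$. We claim that

$$\chi_s\le\mu q_s\le(1+O(\eta))\chi_s+O(\tau).\tag{7}$$

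Fix $c,c'$ and put $\xi=|h(c)-h(c')|/(\sqrt2\,\mathbb E_sh)$. Then $\xi=O(\varepsilon)$, and the average of $\xi^2$ over $c,c'$ is $\chi_s$. For each $\theta>\tau$, Hoeffding's inequality gives $|e-\xi|\le\eta\sqrt{\mu\theta}$ except with probability $\tau$.

Suppose this estimate holds. The coin then returns $1$ whenever $\theta\le\tau+\xi^2/\mu$, a threshold smaller than $1$. It returns $1$ only if

$$\theta\le\tau+(\xi+2\eta\sqrt{\mu\theta})^2/\mu\le\tau+(1+\eta)\xi^2/\mu+8\eta\theta.$$

Including failures of the estimate, the probability of returning $1$ lies between $\xi^2/\mu$ and $(1+O(\eta))\xi^2/\mu+O(\tau)$. Averaging over $c,c'$ proves Eq. (7).

*The mean.* Given the path, the coins are independent. Without the cap at $2$, the output therefore has mean

$$\varphi(s)=\mathbb E\Big[a(\text{leaf})\prod_t(1+\mu q_t)\Big].$$

By Eqs. (4) and (7), $\varphi$ is an upper function.

From every starting node, $\mathbb EJ=O((\varepsilon+\eta)/\mu)\le1/4$. Restarting after each coin that returns $1$ gives $\Pr[J\ge j]\le4^{-j}$. It follows that $\varphi\le2$. The cap matters only when $J>L^2/2$, so it changes the mean by $O(2^{-L^2/2})$, which is at most $\tau$.

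To compare $\varphi$ with $N_h$, use the identity

$$\prod_t(1+\mu q_t)-\prod_t(1+\chi_t)=\sum_t\Big(\prod_{i<t}(1+\chi_i)\Big)(\mu q_t-\chi_t)\prod_{i>t}(1+\mu q_i).$$

Multiply by $a(\text{leaf})$ and take expectations. Given the path up to the node after $t$, the last product times $a(\text{leaf})$ has mean at most $\max\varphi\le2$. By Eq. (7),

$$\varphi(s)-N_h(s)\le O(\eta)\,\mathbb E\sum_t\Big(\chi_t+\frac1d\Big)\prod_{i<t}(1+\chi_i)\le O(\eta)\,\mathbb E\prod_t(1+\chi_t)=O(\eta).$$

Together with Eq. (5), this proves the error bound.

*The cost.* Each proposed move is accepted with probability at least $1/16$. The expected number of calls made by `coin` is

$$O\Big(\int_\tau^1\frac{L}{\eta^2\mu\theta}\,d\theta\Big)=O(L^4\eta^{-2}).$$

There are at most $d$ steps, and every call has conditional expected cost at most $T$. □

### Completing the proof

A plain rollout that returns $a(\text{leaf})$ has mean $N_h$ for constant $h$. The constant $(1-\zeta)/(1+\zeta)$ is a lower function and is at least $(1-4\varepsilon)z$. By Lemma 3, the plain rollout is an upper sampler with error $32\varepsilon^2$ and cost $1$. The same holds in the dual tree.

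Apply Lemma 4 $k$ times, alternating between the tree and its dual. This gives an upper sampler with error $O(\varepsilon^{2^{k+1}})=O(\eta)$ and expected cost $d^kL^{O(1)}$.

Average $O(\eta^{-2})$ calls at the root for each of the $n$ points $\zeta=i\varepsilon/n$, $1\le i\le n$. With probability at least $0.9$, this gives $z(\mathit{root})$ within $O(\varepsilon^n)$ at all these points. By Lemma 1,

$$z(\mathit{root})\big|_{\zeta=\varepsilon t}=\sum_{j<n}f_j\varepsilon^jt^j+O(\varepsilon^n)\qquad(0\le t\le1).$$

Interpolation at the fixed points $t=i/n$ therefore recovers each $f_j$, $j<n$, within $O(\varepsilon^{n-j})=O(\varepsilon)$.

All eigenvalues of $H+gI$ are at least $g$. Substituting the estimates into Eq. (2) thus gives $S$ within $O(\varepsilon)$. Output $1$ if the result is below $(n+1/p)/2$, and output $0$ otherwise. Lemma 2 shows that this is correct. Aborting at ten times the bound on the expected cost adds at most $0.1$ to the error probability. □

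## Proof of Theorem 2

We construct a gadget in which one player controls a random walk, and the hidden bit says which player it is. We then show that each layer of gadgets reduces the information obtainable about the root by a factor of nearly $d$.

### The hard trees

A *gadget* has a root bit $b$ and consists of $D$ rounds. In each round, MAX chooses $i\in\{\pm1\}$ and then MIN chooses $j\in\{\pm1\}$. We view the gadget as a four-ary tree of rounds and call its leaves *exits*.

Each round node $v$ has an independent uniform sign $\omega_v\in\{\pm1\}$. The pair $(i,j)$ at $v$ contributes the increment

$$\gamma\,\omega_v\,i\ \text{ if }b=1,\qquad\gamma\,\omega_v\,j\ \text{ if }b=0.$$

Let $x_e$ be the sum of the increments on the path to exit $e$. Given $b$ and the signs, the exits receive independent bits. The bit of $e$ is $1$ with probability $\sigma(x_e)$, where $\sigma(x)=1/(1+\exp(-x))$.

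Stack $k$ layers of gadgets, using each exit bit as the root bit of a fresh gadget below it. The exit bits of the last layer are the rewards. This defines the *smooth* distribution. The *truncated* distribution differs only in that an exit bit is forced to $1$ if $x_e\ge X$ and to $0$ if $x_e\le-X$. We choose

$$D=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad X=\ln(100kd^k),\qquad\gamma=\frac{2kX}{\rho\sqrt D}.$$

We may assume that the base of the power in Theorem 2 exceeds $1$. For small $c$, this implies that $d$ is large, $k\le d^{1/8}$, and $\sqrt D\ge2k/\rho$.

**Proposition 1.** *Every tree drawn from the truncated distribution has minimax value equal to its top bit, and the uniform policy is $(1-\rho)2^{-k}$-reliable on it.*

*Proof.* Fix all signs and consider a gadget with $b=1$. If MAX plays uniformly, the increments are independent and uniform in $\{\pm\gamma\}$, whatever MIN does. Their sum takes each value with probability at most $1/\sqrt D$. Hence

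$$\Pr[x_e\ge X]\ge\frac12\Big(1-\frac{X/\gamma+1}{\sqrt D}\Big)\ge\frac12\Big(1-\frac\rho k\Big).$$

On this event the exit bit is $1$. Over $k$ layers we obtain $u(\mathit{root})\ge(1-\rho)2^{-k}$. The same argument applies to MIN when $b=0$. □

### Weak probes

A *probe* of a hidden bit $b$ specifies two distributions $f_0,f_1$ on $\{0,1\}$ and returns an independent sample from $f_b$. Each probe declares a positive integer *weight* $m$. It has *strength* $\nu$ if

$$|f_1(y)-f_0(y)|\le\nu\sqrt m\,\big(f_1(y)+f_0(y)\big)\qquad\text{for both }y.\tag{8}$$

Reading a bit exactly is a probe of weight $1$ and strength $1$. Condition (8) holds whenever $|\ln(f_1/f_0)|\le2\nu\sqrt m$, and it is automatic when $\nu\sqrt m\ge1$.

Suppose the bit currently has probability $\lambda$ of being $1$. Outcome $y$ then has probability $G(y)=\lambda f_1(y)+(1-\lambda)f_0(y)$. Since $G\ge\lambda(1-\lambda)(f_0+f_1)$, every possible outcome satisfies

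$$\frac{\lambda(1-\lambda)\,|f_1(y)-f_0(y)|}{G(y)}\le\nu\sqrt m.\tag{9}$$

The left side is the absolute change in $\lambda$ after observing $y$. It is also the absolute derivative of $\ln G(y)$ with respect to the log-odds of $\lambda$.

**Proposition 2.** *Consider independent smooth gadgets with arbitrary fixed root bits, and let $0<\delta<1/2$. An adaptive algorithm that probes their exit bits at strength $\nu$, with total weight at most $M$, can be simulated by one that probes only their root bits. The simulation has strength $O(\gamma\nu\log(MD/\delta))$, total weight $O(M\log 2M)$, and error at most $\delta$ in total variation.*

*Proof.* Fix the algorithm's own randomness, and let $Y$ be its history of probes and answers. Given $Y$, the root bits and the signs, the exit bits are independent. The log-odds of the bit at $e$ is $x_e$ plus a term, possibly infinite, that depends only on $Y$. So the next answer at $e$ has a distribution $G_Y(\cdot\,;x_e)$ whose support does not depend on $x_e$. By Eq. (9), for a probe of weight $m$,

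$$\big|\ln G_Y(y;x)-\ln G_Y(y;x')\big|\le\nu\sqrt m\,|x-x'|.\tag{10}$$

The increments along a single path have the same distribution for both root bits. The simulator will therefore fix the increments along heavily probed paths without knowing the root bit.

*Reference children.* Let $W(v)$ be the total weight of the probes made so far at or below $v$. For each round node $v$ reached by a probe, the simulator stores a *reference child* and a sign $t_v$. It interprets $\gamma t_v$ as the increment to that child. When $v$ is first reached, its reference is the child on the current path and $t_v$ is uniform.

For either hypothesis $b\in\{0,1\}$ about a gadget's root bit, these data determine signs $\omega^b_v$ and exit sums $x^b_e$.

After each answer, the simulator updates the weights. Whenever a child $c$ of $v$ has more than twice the weight of the reference child, it makes $c$ the reference. We call this a *switch*. Switches occur only on the path just probed, and they are determined by $Y$.

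After the switches, every non-reference child $c$ of $v$ has $W(c)\le\frac23W(v)$. The path of the next probe therefore contains at most $\ell=1+\log_{3/2}M$ non-reference steps. The two hypotheses agree on reference steps, so

$$|x_e^1-x_e^0|\le2\gamma\ell.\tag{11}$$

*Answering a probe.* The simulator answers a probe of weight $m$ at $e$ by probing the root bit with the pair $G_Y(\cdot\,;x^0_e),\ G_Y(\cdot\,;x^1_e)$. By Eqs. (10) and (11), this is a probe of weight $m$ and strength $\gamma\ell\nu$.

*Performing a switch.* At a switch at $v$, the simulator discards $t_v$ and draws a sign for the new reference child. Under hypothesis $b$, it should use the conditional distribution of this sign given $Y$ and all other signs. This distribution has log-odds $\pm Z_v^b$, where

$$Z_v^b=\ln\frac{\Pr[Y\mid b,\ \omega^b]}{\Pr[Y\mid b,\ \omega^b\text{ with the sign at $v$ reversed}]}.$$

Only probes below $v$ contribute to this ratio, so the simulator can compute it for both hypotheses. It draws the new sign with one probe of the root bit, of weight $W(v)$.

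So far the simulation is exact. To see this, give unreached nodes independent uniform signs, and interpret the stored signs using the true root bits. Each answer has the correct conditional distribution. Each switch resamples one coordinate, chosen as a function of $Y$, from its conditional distribution. Thus $(Y,\omega)$ has its true joint distribution after every answer and every switch.

*The strength of a switch.* Put

$$\Lambda=\ln(2M^3D^2/\delta),\qquad B_v=2\gamma\nu\sqrt{W(v)}\,\big(1+\sqrt{2\Lambda}\big).$$

We modify the simulation by clipping both $Z^0_v$ and $Z_v^1$ to $[-B_v,B_v]$ whenever $\gamma\nu\sqrt{W(v)}\le1$. After clipping, the two distributions have log-ratio at most $B_v$ in absolute value. Every switch is now a probe of strength $\gamma\nu(1+\sqrt{2\Lambda})$, since in the remaining case Eq. (8) is automatic.

Clipping changes the behavior of the simulator only when it affects $Z_v=Z_v^b$ for the true bit $b$. To bound this probability, condition on the signs in the true process. Reversing $\omega_v$ shifts every $x_e$ below $v$ by $\pm2\gamma$. By Eq. (10), a probe of weight $m$ below $v$ adds to $Z_v$ a term $\Delta$ with $|\Delta|\le2\gamma\nu\sqrt m$.

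Conditionally on the past, $\mathbb E\exp(-\Delta)=1$. Jensen's inequality and Hoeffding's lemma then give $0\le\mathbb E\Delta\le2\gamma^2\nu^2m$. When $\gamma\nu\sqrt{W(v)}\le1$, the conditional means therefore sum to at most $2\gamma\nu\sqrt{W(v)}$.

The bounds on the terms are known before each answer, and their squares sum to $4\gamma^2\nu^2W(v)$. Fix an integer $W$ with $\gamma\nu\sqrt W\le1$. By the maximal Azuma–Hoeffding inequality, the probability that $|Z_v|>B_v$ at a time when $W(v)=W$ is at most $2\exp(-\Lambda)$.

Index the reached nodes by the probe that first reaches them and by their round. There are at most $MD$ indices, and each node is determined before any term enters its $Z_v$. There are at most $M$ values of $W$. So a pair $(Y,\omega)$ with the true distribution violates one of the bounds with probability at most $2M^2D\exp(-\Lambda)$.

The exact simulation has at most $MD$ opportunities to switch, again indexed by probe and round. At each of them, $(Y,\omega)$ has the true distribution. Clipping therefore has an effect with probability at most $2M^3D^2\exp(-\Lambda)=\delta$.

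*The total weight.* Let $\Psi$ be the sum of $W(c)$ over all non-reference children $c$. A probe of weight $m$ raises $\Psi$ by at most $\ell m$.

Consider a switch at $v$ from $c'$ to $c$. We have $W(c)>2W(c')$, and each of the other two children has weight at most $2W(c')$. Hence $W(v)\le\frac72W(c)$, and the switch lowers $\Psi$ by

$$W(c)-W(c')\ge W(v)/7.$$

Since $\Psi$ starts at zero and stays nonnegative, the switches have total weight at most $7\ell M$. The whole simulation has weight at most $8\ell M$. □

### Completing the proof

Suppose an algorithm succeeds with probability at least $2/3$ using $q$ leaf evaluations. We may assume $q\le d^k$. Choose the top bit uniformly. By Proposition 1, the algorithm finds this bit with probability at least $2/3$ under the truncated distribution.

Generate the tree from the top down as the queries require it. At most $kq$ exit bits are generated. For each one, the smooth and truncated conditional distributions differ by at most $\exp(-X)$. Passing to the smooth distribution therefore loses at most $0.01$ in success probability.

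Now apply Proposition 2 to the $k$ layers from the bottom up, with $\delta=1/(100k)$. We start with strength $1$ and weight $q$. As long as the weight is at most $d^{2k}$, an application multiplies it by $O(k\ln d)$, which is at most $d$. So the weight stays at most $d^{2k}$ throughout, and each application multiplies the strength by $O(\gamma k\ln d)$.

We obtain an algorithm that probes only the top bit and finds it with probability at least $2/3-0.02$. For absolute constants $C$ and $C'$, its strength $\nu$ and total weight $M$ satisfy

$$\nu^2M\le q\,\big(C\gamma^2k^3\ln^3d\big)^k\le q\left(\frac{C'k^8\ln^5d}{\rho^2d}\right)^k.$$

The posterior probability $\lambda$ that the top bit is $1$ is a martingale starting at $1/2$. By Eq. (9), its final value satisfies $\mathbb E(\lambda-1/2)^2\le\nu^2M$. The success probability is at most

$$\tfrac12+\mathbb E\,|\lambda-\tfrac12|\le\tfrac12+\nu\sqrt M.$$

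Hence $\nu^2M\ge1/100$, and the theorem follows. □

## Related Work

Without an assumption on the policy, evaluating binary game trees takes $2^{(0.753\ldots)d}$ randomized leaf evaluations up to a constant factor (Saks and Wigderson 1986), even if errors are allowed (Santha 1995). Abramson (1990) proposed the average rollout outcome as an estimate of the minimax value. UCT converges to the minimax value in the limit (Kocsis and Szepesvári 2006). Nested rollouts for two-player games were developed and tested by Cazenave et al. (2016).

The closest results come from quantum query complexity. Zhan, Kimmel, and Hassidim (2012) studied *$k$-fault* trees, in which every line of perfect play contains at most $k$ critical decisions. By stacking gadgets, they proved a classical lower bound of $\Omega((\log(d/k))^k)$ for $k$ at most polylogarithmic in $d$. Their gadget hides one decisive level, which binary search can locate. Ours follows their layered design but spreads the decision over all rounds.

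Jeffery and Kimmel (2015; 2017) extended this class to NAND trees of resistance at most $K$ and showed that $O(K)$ quantum queries suffice. Their classical lower bound for the class, $\Omega((\log d-\log\log K)^{\log K})$, is inherited from fault trees. They asked for better classical bounds on the underlying connectivity problems. Corollary 2 raises the base from $\log d$ to $d$ and gives a matching algorithm. Since the uniform policy is $2^{-k}$-reliable on $k$-fault trees, Theorem 1 also evaluates those trees with $d^k(\log d)^{O(1)}$ queries for fixed $k$.

Several ingredients of our proofs have earlier sources. Bounding the conductivity of a two-component material from its series coefficients is a classical method in the theory of composites (Milton 2002). Lemmas 1 and 2 adapt standard facts about Carathéodory functions, and $1/S$ is a regularized Christoffel function (Simon 2005). Equation (3) is a Newton step, in the sense in which policy iteration is Newton's method (Puterman and Brumelle 1979). Grill et al. (2019) used the quadratic error of a linearized soft backup for sampling-based planning in discounted, regularized games.

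Choosing precision at random is familiar from randomized multilevel Monte Carlo (Rhee and Glynn 2015). The lower bound combines heavy paths (Sleator and Tarjan 1983) with simulation by weak probes, in the spirit of the noisy oracles of Ben-David and Blais (2020).

## Conclusion

A rollout policy of fixed reliability reduces the bounded-error cost of evaluating a win/loss game tree from exponential to polynomial in the depth. The degree of the polynomial rises by one each time the reliability is halved. Away from the transition points, nested rollouts attain the optimal degree among all algorithms.

The result is asymptotic. The power of the logarithm in Theorem 1 is of order $k2^k$, so the algorithm is not practical as stated. It returns the value, without a certificate or a winning move. At the transition points $p=2^{-k}$, our bounds leave the exponent between $k-1$ and $k$. It also remains to determine the exact exponent when $p$ decreases with the depth, where Theorem 2 still applies but Theorem 1 does not.
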